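# The Computational Price of Soundness: Efficient Verifier Learning Cannot Beat Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Blum, Fragkia, Li and Sharma characterized the optimal tradeoff between soundness mistakes and completeness mistakes in online learning of chain-of-thought verifiers. They asked whether efficient algorithms are possible at some sacrifice in optimality. We determine the sacrifice for general finite classes, in the generous model where the learner receives the full table of its $n$ candidate verifiers.

A classical counting rule makes at most $K$ soundness mistakes and $(K+1)n^{1/(K+1)}$ completeness mistakes on every class. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no polynomial-time learner improves this exponent for any fixed $K\ge1$. This holds for randomized learners against oblivious adversaries, and even on classes that are learnable with one soundness mistake and $n^{\varepsilon}$ mistakes in total.

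Under the non-uniform Exponential Time Hypothesis, the lower bound holds on classes whose optimal mistake bound is $(\log n)^{1+\varepsilon}$. The gap between efficient and optimal learners is then nearly exponential, whereas for ordinary mistake bounds it is at most a factor of $\log n$. Under the same hypothesis, we locate the running time at which counting can be beaten, and we find the best competitive ratio for large linear cost ratios, including its leading constant.

## 1 Introduction

A learned verifier can accept a faulty reasoning step, which is a *soundness mistake*, or reject a valid one, which is a *completeness mistake*. The first kind is usually more harmful. Balcan et al. [2] therefore study online learners that may make at most $k$ soundness mistakes. They introduce a dimension $\mathrm{SC\text{-}Ldim}(H,k)$ that gives the optimal total number of mistakes for a verifier class $H$, and a weighted analogue for linear costs. Their examples show that moving from $k=0$ to $k=1$ can remove almost all completeness mistakes.

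Their algorithms evaluate these dimensions in every round. The first open question in [2] asks for verifier classes or oracle models that admit efficient algorithms, possibly with a suboptimal tradeoff.

For explicitly listed classes, there are reasons to expect a small loss. When both kinds of mistakes count equally, the Halving algorithm is efficient and makes at most $\log|H|$ mistakes [17]. When no soundness mistakes are allowed, it is efficient and exactly optimal to reject whenever some consistent verifier rejects. We show that between these two cases, the loss is essentially as large as it could be.

### 1.1 Main Contributions

**The efficient soundness-completeness frontier.** Our first question concerns a fixed budget.

> *(a) If a class can be learned with one soundness mistake and few completeness mistakes, what can an efficient learner achieve with $K$ soundness mistakes?*

A rule that only counts consistent verifiers makes $O(n^{1/(K+1)})$ completeness mistakes on any class of size $n$. We prove that this exponent is optimal unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, even when $\mathrm{SC\text{-}Ldim}(H,1)\le n^{\varepsilon}$ (Theorem 1). The cardinality bound for finite classes recorded in [2] is therefore essentially the best efficient guarantee, even on classes where the dimension is far smaller. Since the learner holds the whole table, oracles for consistency, empirical risk minimization, or sampling from the version space do not help.

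**The running time needed to do better.** We next allow superpolynomial time.

> *(b) How much computation does it take to benefit from a small dimension?*

Suppose that $\mathrm{SC\text{-}Ldim}(H,1)\le M$ and that $K$ is fixed. The last row below is Theorem 2, which assumes the non-uniform Exponential Time Hypothesis (ETH).

| Computation per round | Soundness budget | Completeness mistakes |
|---|---|---|
| $n^{O(M)}$ | $1$ | at most $M$ |
| $n^{O(1)}$ | $K$ | at most $(K+1)\,n^{1/(K+1)}$ |
| $2^{M^{1-\varepsilon}}$ | $K$ | at least $n^{(1-\varepsilon)/(K+1)}$ |

When $n$ is polynomial in $M$, this is a sharp threshold. Time $2^{O(M\log M)}$ gives the optimum, and time $2^{M^{1-\varepsilon}}$ gives essentially nothing beyond counting.

**Linear costs.** Our last question replaces the budget by a price.

> *(c) If a soundness mistake costs as much as $\lambda$ completeness mistakes, how close to the optimal cost can an efficient learner come?*

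For $(\log n)^3\le\lambda\le n^{o(1)}$, the best ratio is $(1+o(1))\log n/\log\lambda$ under non-uniform ETH (Theorem 3). The two objectives of [2] thus behave very differently. Linear costs can be approximated within a logarithmic factor, while the budgeted objective loses a polynomial factor.

### 1.2 Related Work

Counting rules for asymmetric mistakes go back to Helmbold, Littlestone and Long [12]. They also appear in work on trading mistakes for abstentions [23, 26]. Our upper bounds use these rules, and our contribution is the lower bound.

For ordinary mistake bounds on explicit classes, Frances and Litman [10] showed that exactly optimal learning is equivalent to computing the Littlestone dimension, and gave evidence that this is hard. Manurangsi and Rubinstein [20] proved hardness of approximating that dimension. Manurangsi [18] ruled out a factor of $o(\log n)$ under Gap-ETH, and pointed out that such results do not exclude an efficient, approximately optimal *learner*. Those problems are solvable in quasi-polynomial time and have gaps of at most $\log n$. Our lower bounds apply to learners, have polynomial gaps, and extend to subexponential time. Other computational lower bounds for online learning [5, 6] concern classes that are not given as tables.

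The quantity $\mathrm{SC\text{-}Ldim}(H,0)$ is, up to an additive one, the size of the largest triangular pattern in the table. Such patterns are called semi-induced matchings or semi-ladders, and their complexity is studied in [7, 8, 19]. Our basic gadget adapts the observation of Chalermsook, Laekhanukit and Nanongkai [7] that in graph products these patterns are controlled by independent sets. Hardness of computing this quantity does not by itself make learning hard, since the optimal learner for $k=0$ is efficient. We obtain hardness of learning by arranging many gadgets in a tree and hiding one path of the tree.

### 1.3 Structure of the Paper

Section 2 gives the model, the main theorems and the proof idea. Section 3 constructs the hard classes. Section 4 derives the theorems, and Section 5 discusses open questions.

## 2 Technical Overview

### 2.1 Formal Definition of Efficient Verification

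**Tables and mistakes.** Our lower bounds need only one problem statement and traces of length one. In this case the chain-of-thought and prefix models of [2] coincide. A verifier is a map from a finite set of steps to $\{\mathsf{YES},\mathsf{NO}\}$.

An *$n$-table* is an $n\times2n$ matrix $H$ whose rows are verifiers and whose columns are steps. Smaller classes are padded by repeating rows and columns, which changes no mistake bound. In each round the learner sees a step, accepts or rejects it, and receives its label. A sequence is *realizable* if some row agrees with all of its labels. Logarithms are to base two.

**Dimensions.** A mistake tree is a binary tree whose internal nodes are steps, each with one $\mathsf{YES}$ edge and one $\mathsf{NO}$ edge. It is *shattered* if every root-to-leaf path is realizable. The dimension $\mathrm{SC\text{-}Ldim}(H,k)$ is the largest $m$ such that, in some shattered tree, every root-to-leaf path with at most $k$ $\mathsf{NO}$ edges has length at least $m$.

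By [2], this is the least total mistake bound of a deterministic learner that never makes more than $k$ soundness mistakes on a realizable sequence. In particular, it is nonincreasing in $k$.

We write $W_\lambda(H)$ for the least worst-case cost of a deterministic learner when soundness mistakes cost $\lambda$ and completeness mistakes cost $1$. This equals the weighted dimension $\mathrm{WSC\text{-}Ldim}$ of [2].

**Efficient learners.** A *learner of size $S$* is a Boolean circuit of size at most $S$ that outputs a verdict. Its inputs are the table, a random string drawn once, a labeled history of at most $2n$ rounds, and the current step. A randomized algorithm that spends time $t\ge n$ on preprocessing and on each round gives a learner of size $t^{O(1)}$.

**Complexity assumptions.** Let $\mathrm{CC}(s)$ be the least size of a circuit that decides satisfiability of 3-CNFs with $s$ variables and at most $s$ clauses.

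- $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ says that $\mathrm{CC}$ is not polynomially bounded.
- *Non-uniform ETH* says that, for some $\delta>0$, we have $\mathrm{CC}(s)\ge2^{\delta s}$ for infinitely many $s$. By sparsification [14], this is equivalent to the usual formulation in terms of variables.

Some assumption is necessary. A shattered tree has at most $n$ leaves, so if $\mathsf P=\mathsf{NP}$, the algorithms of [2] can be run in polynomial time.

### 2.2 Efficient Verification with a Soundness Budget

Fix $K\ge1$ and $\varepsilon\in(0,1)$. We say that a learner *beats counting* on a run if it makes at most $K$ soundness mistakes and fewer than $n^{(1-\varepsilon)/(K+1)}$ completeness mistakes.

An *instance* is an $n$-table together with a realizable sequence. The sequence is fixed before the run, so the adversary is oblivious.

**Theorem 1.** *Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. Fix integers $K,d\ge1$ and $\varepsilon\in(0,1)$. For infinitely many $n$, there is a distribution on instances, all with $\mathrm{SC\text{-}Ldim}(H,1)\le n^{\varepsilon}$, on which every learner of size $n^d$ beats counting with probability $o(1)$.*

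**Theorem 2.** *Assume non-uniform ETH. Fix $K\ge1$ and $\varepsilon\in(0,1)$. For infinitely many $M$, and for every $n$ with*
$$M^{K+1}\le n\le2^{M^{1-\varepsilon}},$$
*there is a distribution on instances, all with $\mathrm{SC\text{-}Ldim}(H,1)\le M$, on which every learner of size $2^{M^{1-\varepsilon}}$ beats counting with probability $o(1)$.*

Two choices of $n$ in Theorem 2, for $\varepsilon<1/3$, are worth noting.

- With $n=2^{\lfloor M^{1-2\varepsilon}\rfloor}$, all polynomial-time learners are covered, and the optimal mistake bound is $O((\log n)^{1/(1-2\varepsilon)})$.
- With $n=2^{\lfloor M^{1/3}\rfloor}$, time $n^{O(\log n)}$ is covered. Hence even an oracle for the ordinary Littlestone dimension of subclasses does not help.

**Proof Overview.** The verifiers are the leaves of a tree of degree $T\approx n^{1/(K+1)}$ and depth $K+1$. Each internal node carries a small learning problem, in which the unknown is the child that leads to the target. A node is either *narrow* or *wide*. A narrow node can be learned soundly with few mistakes. At a wide node, the learner must risk a soundness mistake or make nearly $T$ completeness mistakes. It is NP-hard to tell the two types apart.

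We arrange that the wide nodes form a single path from the root. A learner that knows the path takes risks at wide nodes, but never on the one step that leads to the next wide node. If it makes a soundness mistake, the target has left the path and only narrow nodes remain. One soundness mistake therefore suffices.

To hide the path, we form a cryptographic commitment to each of its prefixes. A node is made wide exactly when the commitment for its depth opens to that node. The table can be computed from the commitments without opening them, so an efficient learner cannot tell which risk to avoid. It then pays at each of the $K+1$ levels.

Only the table has to be computed efficiently from the commitments. The commitments themselves need not be efficiently samplable, and for this reason worst-case hardness of SAT suffices.

### 2.3 Efficient Verification with Linear Costs

**Theorem 3.** *Let $\lambda=\lambda(n)$ be an integer with $(\log n)^3\le\lambda\le n^{o(1)}$, and put $\rho=\log n/\log\lambda$.*

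*(a) A deterministic polynomial-time learner, given $H$ and $\lambda$, has cost at most $(1+o(1))\,\rho\,W_\lambda(H)$ on every instance.*

*(b) Assume non-uniform ETH, and fix $d\ge1$ and $\varepsilon\in(0,1)$. For infinitely many $n$, every learner of size $n^d$ has expected cost greater than $(1-\varepsilon)\,\rho\,W_\lambda(H)$ on some instance.*

## 3 Constructing Hard Verifier Classes

### 3.1 Warm-up: Counting and Exhaustive Search

We first record the two upper bounds. Part (a) is the standard counting argument (cf. [12, 23]), and part (b) is an implementation of the algorithm of [2].

**Proposition 4.** *Let $H$ be an $n$-table.*

*(a) For every $K\ge0$, a polynomial-time learner makes at most $K$ soundness mistakes and at most $(K+1)n^{1/(K+1)}$ completeness mistakes.*

*(b) If $\mathrm{SC\text{-}Ldim}(H,k)\le M$ with $M\ge1$, a learner using time $n^{O(M)}$ per round makes at most $k$ soundness mistakes and at most $M$ mistakes in total.*

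*Proof.* (a) Let $q=\lfloor n^{1/(K+1)}\rfloor+1$. Let $V$ be the set of consistent rows and $j$ the remaining budget. The learner rejects exactly when at least $q^j$ rows of $V$ reject.

The invariant $|V|<q^{j+1}$ holds initially. It is preserved by a soundness mistake, which leaves fewer than $q^j$ rows. A completeness mistake removes at least $q^j$ rows, so at most $q-1$ of them occur for each value of $j$. When $j=0$, no soundness mistake is possible.

(b) Write $V_{z,y}$ for the rows of $V$ that give step $z$ the label $y$. For $m\ge1$, we have $\mathrm{SC\text{-}Ldim}(V,j)\ge m$ exactly when some $z$ satisfies three conditions:

- both $V_{z,\mathsf{YES}}$ and $V_{z,\mathsf{NO}}$ are nonempty;
- $\mathrm{SC\text{-}Ldim}(V_{z,\mathsf{YES}},j)\ge m-1$;
- either $j=0$ or $\mathrm{SC\text{-}Ldim}(V_{z,\mathsf{NO}},j-1)\ge m-1$.

This recursion takes time $n^{O(m)}$. The algorithm of [2] only compares the two dimensions in the list. The first is at most $M$ throughout its run, so both may be truncated at $M$. ∎

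### 3.2 Narrow and Wide Gadgets

For the rest of this section, fix $\eta\in(0,1)$. Let $s$ be sufficiently large in terms of $\eta$, let $D\ge s^{1+\eta}$ be an integer, and put
$$N=\lfloor s^{1+\eta}/2\rfloor,\qquad T=\lfloor D^{1+\eta}\rfloor .$$

**Definition 5.** A *gadget* is a graph on at most $N$ vertices, together with nonempty vertex sets $U_1,\dots,U_T$. Indices $j$ and $j'$ *clash* if an edge joins $U_j$ to $U_{j'}$. A set $I\subseteq[T]$ is *compatible* if $\bigcup_{j\in I}U_j$ is independent. The gadget is *wide* if it has a compatible set of size $D$. It is *narrow* if every compatible set has size less than $N$.

We use the following theorem of Moshkovitz and Raz [21], which builds on Samorodnitsky and Trevisan [22]. See also [8, Theorem 4.2] and [3].

**Nearly linear PCPs with few free bits.** *For every sufficiently large constant $g$, 3SAT has a polynomial-time nonadaptive PCP verifier with the following properties on formulas of sufficiently large size $m$. It has $m^{1+o(1)}$ equally likely random strings. For each of them, it reads a constant number of proof bits and has at most $F=2^{O(\sqrt{\log g})}$ accepting answer patterns. If the formula is satisfiable, some proof is accepted with probability at least $1/2$. Otherwise, every proof is accepted with probability at most $1/g$.*

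**Lemma 6.** *There is a circuit of size $T^{O(1)}$ that maps each 3-CNF of size at most $s^{1+\eta/2}$ to a gadget. The gadget is wide if the formula is satisfiable and narrow otherwise. The exponent depends only on $\eta$.*

*Proof.* Put $\theta=\eta/3$. Choose $g$ so large that $2F\le g^{\theta}$, and put $\sigma=1/g$. Pad the formula to size $\lfloor s^{1+\eta/2}\rfloor$. Let $Q$ be the number of random strings, repeating strings if necessary so that $Q\ge g$.

*The graph.* We apply the reduction of Feige et al. [9]. There is one vertex for each random string and each of its accepting patterns. Two vertices are adjacent if they disagree on a proof bit. Add vertices adjacent to all others until there are $\nu=QF$ vertices. For large $s$ we have $\nu\le N$.

If the formula is satisfiable, there is an independent set of size at least $Q/2\ge\sigma^{\theta}\nu$. Otherwise, every independent set has size at most $\max(1,Q/g)\le\sigma\nu$.

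*The sets.* We use a randomized graph product [4]. Let $r$ be the least integer with $\sigma^r\le1/T$, so that $\sigma^r>\sigma/T$. Independently for each $j$, let $U_j$ consist of $r$ independent uniform samples from $[\nu]$. For $A\subseteq[\nu]$, let $X_A$ count the indices $j$ with $U_j\subseteq A$.

If $|A|\le\sigma\nu$, then
$$\Pr[X_A\ge N]\le\binom TN T^{-N}\le\frac1{N!}.$$
If $|A|\ge\sigma^\theta\nu$, then
$$\mathbb E X_A\ge T\sigma^{\theta r}\ge\sigma^\theta T^{1-\theta}\ge8D .$$
The last inequality holds for large $s$ because $(1+\eta)(1-\theta)\ge1+\eta/3$. A Chernoff bound then gives $\Pr[X_A<D]\le e^{-D}\le e^{-N}$.

Since $2^N(1/N!+e^{-N})<1$, some choice of the sets avoids all of these events. Hardwire one such choice for each $\nu\le N$. Applying the two bounds to independent sets $A$ proves the lemma. ∎

### 3.3 Tree Classes and Learning with One Soundness Mistake

Fix $K\ge1$. A *node* is a string $p$ over $[T]$ of length at most $K$. Suppose that every node has a gadget, with sets $U^p_1,\dots,U^p_T$.

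The associated *tree class* has a step $(p,j)$ for each node $p$ and each $j\in[T]$. It has a verifier $h_v$ for each $v\in[T]^{K+1}$, defined by
$$h_v(p,j)=\mathsf{YES}\iff
\begin{cases}
p\text{ is a prefix of }v,\\
j\ne v_{|p|+1},\text{ and}\\
j\text{ does not clash with }v_{|p|+1}\text{ in the gadget at }p.
\end{cases}$$
There are $T^{K+1}$ rows and at most $2T^{K+1}$ columns.

**Lemma 7.** *Suppose that, for some $\pi\in[T]^K$, every node that is not a prefix of $\pi$ has a narrow gadget. Then the tree class satisfies $\mathrm{SC\text{-}Ldim}(H,1)\le2(K+1)N$.*

*Proof.* We give a deterministic learner that depends on $\pi$. For each node $p$, let $P_p$ be the union of the sets $U^p_j$ over all steps $(p,j)$ labeled $\mathsf{YES}$ so far. On step $(p,j)$, the learner follows the first rule that applies.

1. If the step has appeared before, repeat its label.
2. If $U^p_j\not\subseteq P_p$, reject.
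3. If an edge joins $U^p_j$ to $P_p$, accept.
4. Accept exactly when $p$ is a prefix of $\pi$ and the string $pj$ is not.

Let $h_v$ be the target. Rule 1 never errs. If $p$ is not a prefix of $v$, then all steps at $p$ have label $\mathsf{NO}$. The set $P_p$ stays empty, so the learner rejects them all correctly.

Now let $p$ be one of the $K+1$ nodes that are prefixes of $v$, and put $u=v_{|p|+1}$. By the definition of $h_v$, at all times
$$\text{no edge joins }P_p\text{ to }U^p_u. \tag{1}$$

Each mistake under Rule 2 is a completeness mistake that enlarges $P_p$. There are at most $N$ of these.

Under Rules 3 and 4 we have $U^p_j\subseteq P_p$. By (1), $j$ does not clash with $u$, so the label is $\mathsf{NO}$ exactly when $j=u$. Under Rule 3, (1) also shows that $j\ne u$. Hence Rule 3 never errs. For Rule 4 there are two cases.

*Case 1: $p$ is not a prefix of $\pi$.* Here Rule 4 always rejects. Let $j_1,\dots,j_t$ be the indices to which it is applied at $p$, in order. They are distinct by Rule 1.

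When $j_i$ is processed, $P_p$ contains $U^p_{j_1},\dots,U^p_{j_i}$, and no edge joins $U^p_{j_i}$ to $P_p$. Thus $\{j_1,\dots,j_t\}$ is compatible. Since the gadget is narrow, $t<N$.

*Case 2: $p$ is a prefix of $\pi$.* Here Rule 4 rejects at most one index, so it makes at most one completeness mistake at $p$.

It makes a soundness mistake only if $j=u$ and $pu$ is not a prefix of $\pi$. In that event, $p$ is the longest common prefix of $v$ and $\pi$. This identifies a single step in the entire class, and by Rule 1 the learner errs on it at most once.

The learner therefore makes at most one soundness mistake overall. It makes at most $N+\max(N-1,2)\le2N$ mistakes at each of the $K+1$ nodes. ∎

### 3.4 Commitments from Worst-Case Hardness

We next build commitments whose openings can be checked by formulas of nearly linear size. The ingredients are standard: isolation [25], hard-core bits [11], and a covering argument in the spirit of hard-core sets [13].

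Identify $\mathbb F_2^\ell$ with the polynomials over $\mathbb F_2$ of degree less than $\ell$. For $w\in\mathbb F_2^s$ and $a\in\mathbb F_2^{s+\ell-1}$, define $a\circ w\in\mathbb F_2^\ell$ by
$$(a\circ w)_i=\sum_{j=0}^{s-1}a_{i+j}w_j\qquad(0\le i<\ell).$$
Writing $tw$ for the product of polynomials, we have
$$\langle t,a\circ w\rangle=\langle a,tw\rangle\qquad\text{for all }t\in\mathbb F_2^\ell. \tag{2}$$
A product of nonzero polynomials is nonzero. Hence $a\circ w$ is uniform when $w\ne0$ and $a$ is uniform, and the maps $w\mapsto a\circ w+y$ form a pairwise independent family.

**Puzzles.** Consider tuples $\psi=(\varphi,\ell,a',y')$, where $\varphi$ is a 3-CNF with $s$ variables and at most $s$ clauses, $2\le\ell\le s+2$, $a'\in\mathbb F_2^{s+\ell-1}$ and $y'\in\mathbb F_2^\ell$. We encode all such tuples by strings of one length $O(s\log s)$.

Call $\psi$ a *puzzle* if exactly one $w$ satisfies both $\varphi$ and $a'\circ w=y'$. Denote this solution by $w_\psi$. By the Valiant–Vazirani lemma [25], if $\varphi$ is satisfiable, then uniform choices of $\ell$, $a'$ and $y'$ give a puzzle with probability $\Omega(1/s)$.

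**Commitments.** Fix $1\le b\le s$ and a nonempty set $\mathcal P$ of puzzles. Draw $\psi\in\mathcal P$ and $a\in\mathbb F_2^{s+b-1}$ uniformly and independently.

- A *commitment* to $\mu\in\mathbb F_2^b$ is the triple $(\psi,\,a,\,a\circ w_\psi+\mu)$.
- A *dummy* is the triple $(\psi,a,y)$, where $y\in\mathbb F_2^b$ is uniform and independent.

A triple $(\psi,a,y)$ *opens to* exactly one string, namely $y+a\circ w_\psi$. It opens to $\mu$ if and only if
$$\exists w:\quad\varphi(w)\ \wedge\ (a'\circ w=y')\ \wedge\ (a\circ w=y+\mu). \tag{3}$$
The entries of $a\circ w$ are coefficients of the product of $a$ with the reversal of $w$. Using fast polynomial multiplication [24], we can therefore write (3) in polynomial time as the satisfiability of a 3-CNF of size $s(\log s)^{O(1)}$.

**Lemma 8.** *There is an absolute constant $\kappa_0\ge1$ with the following property. Suppose that $R\ge\max(s,2^b)$ and $R^{\kappa_0}<\mathrm{CC}(s)$. Then $\mathcal P$ can be chosen so that, for every $\mu$, no circuit of size $R$ distinguishes a commitment to $\mu$ from a dummy with advantage greater than $1/R$.*

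*Proof.* For a circuit $\Delta$ and a puzzle $\psi$, let $f(a,y)=\Delta(\psi,a,y)\in\{0,1\}$. Its Fourier coefficients are
$$\hat f(\xi,t)=\mathbb E_{a,y}\big[f(a,y)(-1)^{\langle\xi,a\rangle+\langle t,y\rangle}\big].$$
Expanding $f$ and using (2) gives
$$\mathbb E_a f(a,a\circ w_\psi+\mu)-\mathbb E_{a,y}f(a,y)=\sum_{t\ne0}(-1)^{\langle t,\mu\rangle}\,\hat f(tw_\psi,t). \tag{4}$$

Say that $\Delta$ *cracks* $\psi$ if $|\hat f(tw_\psi,t)|\ge1/(2R^2)$ for some $t\ne0$. If $\Delta$ does not crack $\psi$, then (4) has absolute value at most $2^b/(2R^2)\le1/(2R)$. It thus suffices to find a nonempty $\mathcal P$ of which no circuit of size $R$ cracks more than a $1/(2R)$ fraction.

Suppose that there is no such set. Start with all puzzles, and repeatedly choose a circuit that cracks more than a $1/(2R)$ fraction of those not yet cracked. There are $2^{O(s\log s)}$ puzzles, so we obtain $O(Rs\log s)$ circuits that together crack them all. We use these circuits to decide satisfiability.

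The Goldreich–Levin algorithm [11, 16] takes query access to a Boolean function on $q$ bits and a threshold $\tau$. It runs in time $\mathrm{poly}(q,1/\tau)$ and, with probability at least $2/3$, lists all Fourier coefficients of magnitude at least $\tau$.

Given $\varphi$, draw $\ell,a',y'$ and form $\psi$. For each chosen circuit $\Delta$, run this algorithm on $\Delta(\psi,\cdot,\cdot)$ with $\tau=1/(2R^2)$. For each listed pair $(\xi,t)$ with $t\ne0$, divide $\xi$ by $t$. Accept if some quotient is a satisfying assignment of $\varphi$.

This procedure has size $R^{O(1)}$ and never accepts an unsatisfiable formula. It accepts a satisfiable one with probability $\Omega(1/s)$. After $O(s^2\log s)$ repetitions, a union bound over all formulas lets us fix its random bits [1]. Hence $\mathrm{CC}(s)\le R^{\kappa_0}$ for an absolute constant $\kappa_0$, a contradiction. ∎

### 3.5 The Hard Distribution

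All three lower bounds follow from the next statement. Its hybrid argument supplies the solutions of earlier levels as advice, much as in the student–teacher argument of Krajíček, Pudlák and Takeuti [15].

**Theorem 9.** *For every $\eta\in(0,1)$ there is a constant $\kappa$ such that the following holds for all sufficiently large $s$. Let $K,D,n,S$ be positive integers with*
$$D\ge s^{1+\eta},\qquad\lfloor D^{1+\eta}\rfloor^{K+1}\le n,\qquad(nS)^\kappa<\mathrm{CC}(s).$$
*Then there is a distribution on instances with $n$-tables, whose sequences are divided into $K+1$ phases, with two properties.*

*(a) Every table satisfies $\mathrm{SC\text{-}Ldim}(H,1)\le(K+1)s^{1+\eta}$.*

*(b) Fix a learner of size $S$, a phase, and an integer $C\ge1$. The probability that the learner makes no soundness mistake and fewer than $C$ completeness mistakes in that phase is at most $2C/D$.*

*Proof.* Put $b=\lceil\log n\rceil$, $R=(nS)^{\kappa_1}$ and $\kappa=\kappa_0\kappa_1$, where $\kappa_1\ge2$ is a sufficiently large integer depending only on $\eta$.

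Since $n^2<\mathrm{CC}(s)\le2^ss^{O(1)}$, we have $b\le s$. Also $R\ge n^2\ge\max(s,2^b,KD)$. Take $\mathcal P$ from Lemma 8. For each $i\le K$, encode the strings in $[T]^i$ as elements of $\mathbb F_2^b$ by their lexicographic ranks.

**The table.** Given triples $c_1,\dots,c_K$, assign a formula to each node. The root receives a fixed satisfiable formula. A node $p$ of length $i\ge1$ receives the formula (3) asserting that $c_i$ opens to $p$.

Apply Lemma 6 at every node, and let $H(c_1,\dots,c_K)$ be the resulting tree class, padded to an $n$-table. Since $s,T,K\le n$, a circuit of size $n^{O(1)}$ computes this table from the triples.

**The distribution.** Let $p_0$ be the root. For $i=0,\dots,K$, proceed as follows.

1. The gadget at $p_i$ is already determined and is wide. Let $I_i$ be its lexicographically first compatible set of size $D$.
2. Draw $u_{i+1}$ uniformly from $I_i$, and put $p_{i+1}=p_iu_{i+1}$.
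3. If $i<K$, draw a fresh commitment $c_{i+1}$ to $p_{i+1}$.

The table is $H(c_1,\dots,c_K)$, and the target is $h_v$ with $v=p_{K+1}$.

Phase $i$ presents the steps $(p_i,j)$ with $j\in I_i$ and $j\le u_{i+1}$, in increasing order of $j$. Because $I_i$ is compatible, the target labels the last of these steps $\mathsf{NO}$ and all the others $\mathsf{YES}$. All presented steps are distinct, so the sequence has length at most $2n$.

**Proof of (a).** Each $c_i$ opens only to $p_i$. Every node that is not a prefix of $p_K$ therefore has an unsatisfiable formula and a narrow gadget. Apply Lemma 7 with $\pi=p_K$.

**Proof of (b).** Fix the phase $i$, and let $\mathcal E$ be the event in question. For $t=i,\dots,K$, define experiment $t$ as follows.

- Draw $u_1,c_1,\dots,u_t,c_t,u_{t+1}$ as above.
- Let $c_{t+1},\dots,c_K$ be independent dummies.
- Run the learner on the table $H(c_1,\dots,c_K)$ and the labeled steps of phases $0,\dots,i$.

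These labeled steps depend only on $c_1,\dots,c_i$ and $u_1,\dots,u_{i+1}$. Let $q_t$ be the probability of $\mathcal E$ in experiment $t$. The probability that we must bound is $q_K$.

*Adjacent experiments are close.* Let $t>i$. In experiments $t$ and $t-1$, condition on
$$u_1,\dots,u_t,\qquad c_1,\dots,c_{t-1},\qquad c_{t+1},\dots,c_K,$$
and on the learner's random string. These variables have the same joint distribution in both experiments. They fix $p_t$ and the labeled steps of phases $0,\dots,i$.

The remaining input $c_t$ is a commitment to $p_t$ in experiment $t$ and a dummy in experiment $t-1$. Hardwire all of the fixed data, including the labeled steps. A circuit can then compute the indicator of $\mathcal E$ from $c_t$, by building the table, running the learner for at most $2n$ rounds, and counting mistakes. In particular, it never has to find a compatible set.

This circuit has size $n^{O(1)}+O(nS)\le R$. Lemma 8 gives $|q_t-q_{t-1}|\le1/R$.

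*The event is unlikely in experiment $i$.* Condition on all the triples, on $u_1,\dots,u_i$, and on the learner's random string. This fixes the table, the earlier phases and $I_i$. Since $c_{i+1},\dots,c_K$ are dummies, $u_{i+1}$ is still uniform on $I_i$.

Consider the hypothetical continuation in which all $D$ steps $(p_i,j)$, $j\in I_i$, are shown in increasing order and labeled $\mathsf{YES}$. The learner is a circuit, so its verdicts are defined whether or not this continuation is realizable. The actual run agrees with it up to and including the verdict on $(p_i,u_{i+1})$.

Consequently, $\mathcal E$ occurs exactly when $(p_i,u_{i+1})$ is among the first $C$ steps rejected in the hypothetical continuation. Thus $q_i\le C/D$, and
$$q_K\le\frac CD+\frac KR\le\frac{C+1}D\le\frac{2C}D.\qquad∎$$

## 4 Tight Bounds for Efficient Learners

### 4.1 Verification with a Soundness Budget

*Proof of Theorems 1 and 2.* In both cases put
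$$\eta=\frac\varepsilon4,\qquad D=\Big\lfloor n^{\frac1{(1+\eta)(K+1)}}\Big\rfloor,\qquad C=\Big\lceil n^{\frac{1-\varepsilon}{K+1}}\Big\rceil .$$
Then $\lfloor D^{1+\eta}\rfloor^{K+1}\le n$ and $C=o(D)$.

Suppose that Theorem 9 applies. A learner that beats counting makes no soundness mistake in at least one of the $K+1$ phases. In that phase it also makes fewer than $C$ completeness mistakes. By a union bound, this has probability at most $2(K+1)C/D=o(1)$. It remains to choose $s$ and check the hypotheses.

For Theorem 1, let $n=s^{\lceil5(K+1)/\varepsilon\rceil}$ and $S=n^d$. For large $s$, we have $D\ge s^2$ and $(K+1)s^{1+\eta}\le n^\varepsilon$. The quantity $(nS)^\kappa$ is a fixed polynomial in $s$, so it is less than $\mathrm{CC}(s)$ for infinitely many $s$.

For Theorem 2, take any large $s$ with $\mathrm{CC}(s)\ge2^{\delta s}$. Put $M=\lceil s^{1+\varepsilon}\rceil$ and $S=\lfloor2^{M^{1-\varepsilon}}\rfloor$. Then $(K+1)s^{1+\eta}\le M$. Since $n\ge M^{K+1}$ and $(1+\eta)^2<1+\varepsilon$, we have
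$$D\ge\lfloor M^{1/(1+\eta)}\rfloor\ge s^{1+\eta}.$$
Finally,
$$(nS)^\kappa\le2^{2\kappa M^{1-\varepsilon}}=2^{O(s^{1-\varepsilon^2})}<2^{\delta s}.\qquad∎$$

### 4.2 Verification with Linear Costs

*Proof of Theorem 3.* Note that $\rho\to\infty$, because $\lambda\le n^{o(1)}$.

(a) The learner has two stages. In the first, it rejects whenever some consistent row rejects, so it makes only completeness mistakes. After $\lambda$ mistakes, it starts the learner of Proposition 4(a) with
$$K+1=\left\lceil\frac{\log n}{\log(\lambda/\log\lambda)}\right\rceil=(1+o(1))\rho .$$

Let $z_1,\dots,z_t$ be the steps on which the first stage errs, so that $t\le\lambda$. We claim that $W_\lambda(H)\ge t$. The target accepts all of these steps, and each $z_i$ is rejected by some row that accepts $z_1,\dots,z_{i-1}$.

Present these steps to any deterministic learner. Answer $\mathsf{YES}$ while it rejects, and answer $\mathsf{NO}$ and stop at its first acceptance. The sequence is realizable and costs that learner at least $\min(t,\lambda)=t$. This proves the claim.

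If the second stage never starts, our learner's cost is $t\le W_\lambda(H)$. Otherwise $W_\lambda(H)\ge\lambda$, and its cost is at most
$$\lambda+K\lambda+(K+1)\frac{\lambda}{\log\lambda}=(1+o(1))\rho\lambda .$$

(b) Put $\eta=\varepsilon/10$, and take a large $s$ with $\mathrm{CC}(s)\ge2^{\delta s}$. Set
$$n=2^{\lfloor s^{1-\eta}\rfloor},\qquad S=\lceil n^d\rceil,\qquad D=\Big\lceil\frac\lambda\eta\Big\rceil,\qquad K+1=\left\lfloor\frac{\log n}{(1+\eta)\log D}\right\rfloor .$$
Then $(nS)^\kappa=2^{o(s)}$ and $D\ge\lambda=\Omega(s^{2.7})$. Moreover $K+1=(1-o(1))\rho/(1+\eta)$, which tends to infinity. Hence Theorem 9 applies.

By Theorem 9(a) and $K+1\le\log n$, every table in the distribution satisfies
$$W_\lambda(H)\le\lambda+(K+1)s^{1+\eta}\le\lambda+s^2=(1+o(1))\lambda .$$

By Theorem 9(b) with $C=\lambda$, each phase costs at least $\lambda$ with probability at least $1-2\eta$. The expected total cost is therefore at least $(1-2\eta)(K+1)\lambda$, and some instance attains this expectation. On that instance the ratio to $W_\lambda(H)$ is at least
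$$(1-o(1))\,\frac{1-2\eta}{1+\eta}\,\rho>(1-\varepsilon)\rho .\qquad∎$$

**Remark 10 (Growing budgets).** In the distribution just used, Markov's inequality shows that with probability at least $1-4\eta$, at least half of the phases contain a soundness mistake or $\lambda$ completeness mistakes. Take $\lambda$ to be a sufficiently large fixed power of $\log n$. Under non-uniform ETH, a polynomial-time learner with polylogarithmically many completeness mistakes then needs $\Omega(\log n/\log\log n)$ soundness mistakes. On the same classes, an unbounded learner needs only one.

## 5 Conclusions and Future Research

The soundness-completeness Littlestone dimension can promise far more than any efficient learner delivers. For every fixed positive budget, and under standard complexity assumptions, the best efficient exponent is the one obtained by counting verifiers. The obstacle is the decision of when to risk a soundness mistake. In our classes, fewer than $\log n$ bits describe the hidden path, and with this advice the learner of Lemma 7 is a simple rule.

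**Open questions.** Our bounds concern algorithms that receive the class as input, so they leave room for efficient algorithms on particular structured classes. They also concern online guarantees. They limit the mistake bounds that an efficient learner can supply to the amplification theorem of [2], but they are not lower bounds for other methods of amplifying a generator.

Two quantitative questions remain. Exhaustive search is efficient when $\mathrm{SC\text{-}Ldim}(H,1)$ is constant, and counting is optimal once this dimension reaches $(\log n)^{1+\varepsilon}$. What is the best efficient exponent in between? Second, our proof uses advice both to select hard puzzles and to fix the earlier phases. Does the impossibility of beating counting hold for uniform deterministic learners assuming only $\mathsf P\ne\mathsf{NP}$?
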